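# How Far Can Trace Tests Go? The Critical Moment Order under Subset Linearity and Constant Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace pursuit uses inverse moments of order one and two to test whether a predictor adds information to a working set. It assumes that each predictor has a linear mean and a constant variance given any subset of the others. We ask how many inverse moments these two assumptions can support. For each covariance matrix, working set and candidate predictor there is a critical order $r$, computable by linear algebra. Given finite moments, trace tests of all orders up to $r$ have weighted chi-squared null limits. If the working set is nonempty, some alternative with normal predictors is visible at order $r+1$, yet no test that keeps its level under the two assumptions has power above that level against it, at any sample size. For uncorrelated predictors, $r=2$. For almost every covariance matrix, $2^{d-1}+1\le r\le 2^d$, where $d$ is the number of unselected predictors. Under a faithfulness condition we determine $r$ within a factor of two for every partial correlation graph.

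## 1. Introduction

Inverse regression replaces a model for the response by assumptions on the predictors. Sliced inverse regression (SIR; Li, 1991) uses first inverse moments and needs linear conditional means. Sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (DR; Li and Wang, 2007) use second inverse moments and also need constant conditional variances. Third moments reveal further structure (Yin and Cook, 2003). One might expect each additional order to cost an additional assumption.

Let $X=(x_1,\dots,x_p)^T$ have mean zero and positive definite covariance $\Sigma$, and let $Y$ be the response. For a working set $\mathcal F\subset\mathcal I=\{1,\dots,p\}$ and $j\notin\mathcal F$, the trace pursuit of Yu, Dong and Zhu (2014) tests
$$H_0:\ Y\perp\!\!\!\perp x_j\mid X_{\mathcal F}.$$
Their SAVE and DR tests rest on the subset linear conditional mean (LCM) and subset constant conditional variance (CCV) assumptions:
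$$E(x_j\mid X_{\mathcal F})\text{ is linear and }\operatorname{Var}(x_j\mid X_{\mathcal F})\text{ is nonrandom, for all }\mathcal F\text{ and }j\notin\mathcal F.\tag{1.1}$$
They suggest extending the framework to other dimension reduction methods. This paper studies how far it can be extended under (1.1).

Two lines of earlier work bear on the question. The first concerns the hardness of testing conditional independence. Shah and Peters (2020) prove that a test valid for all absolutely continuous null laws has no power beyond its level. Katsevich and Ramdas (2022) show that knowing the first two conditional moments of the tested predictor permits asymptotically valid tests with nontrivial power. Neither result covers the effect of imposing the two restrictions on all predictors at once.

The second line concerns characterizations of the normal law. Under nondegeneracy conditions, an infinite sequence satisfying (1.1) is Gaussian (Bryc and Plucińska, 1985; Bryc, 1995). Finite vectors satisfying (1.1) need not be (Nguyen, Rempała and Wesołowski, 1996). We need to know how many conditional moments of one coordinate are forced to be normal in a given finite dimension. To our knowledge, the exponential answer below is new.

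We define a critical order $r$, depending on $\Sigma$, $\mathcal F$ and $j$, and prove three results.

1. Under (1.1), the standardized residual of $x_j$ on $X_{\mathcal F}$ has standard normal conditional moments up to order $r$. Given finite moments, trace tests therefore extend to order $r$.
2. We always have $r\le2\nu$, and under a faithfulness condition $r\ge\nu+1$. Here $\nu$ is an explicit sum of powers of two read from the partial correlation graph.
3. For nonempty $\mathcal F$, no test that keeps its level under (1.1) can detect all alternatives of order $r+1$. This holds even if it knows $\Sigma$ and uses all $p$ predictors.

Thus SAVE and DR already use the highest admissible order when the predictors are uncorrelated. With correlated predictors the same assumptions can support exponentially many further orders.

The doubling behind the second result has a counterpart in the construction of smooth finite elements (Chui and Lai, 1990; Hu, Lin and Wu, 2021; Hu, Lin, Wu and Yuan, 2024). Our upper bound borrows a decomposition of multi-indices from that literature. The third result adapts the idea of Shah and Peters of hiding a variable in the fine digits of the conditioning vector. The additional difficulty is to preserve all of (1.1) exactly.

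Section 2 introduces trace tests of higher order. Section 3 bounds the critical order, and Section 4 gives the lower bound for all tests. Examples and discussion follow in Sections 5 and 6. All proofs are in the Appendix.

## 2. Trace tests of higher order

### 2.1. Preliminaries

Write $\Omega=\Sigma^{-1}$ and $W=\Omega X$. The *graph* has vertex set $\mathcal I$ and joins $i\ne l$ when $\Omega_{il}\ne0$. Connectedness and components of a subset refer to the induced subgraph. Let $\mathcal C(\Sigma)$ be the class of centered laws with covariance $\Sigma$ that satisfy (1.1).

Fix slices $J_1,\dots,J_H$ with $p_h=P(Y\in J_h)>0$. A binary response is sliced by its two values. Let $\gamma_{j|\mathcal F}$ be the residual from the linear projection of $x_j$ on $X_{\mathcal F}$, scaled to have variance one. Let $M^{\rm SAVE}_{\mathcal F}$ and $M^{\rm DR}_{\mathcal F}$ be the SAVE and DR kernel matrices of $Y$ on $X_{\mathcal F}$.

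We first note that (1.1) cannot be weakened.

**Proposition 2.1.** *For centered $X$ with covariance $\Sigma$, the following are equivalent.*

1. *$X$ satisfies (1.1).*
2. *For every $i$,*
$$E(W_i\mid X_{-i})=0,\qquad E(W_i^2\mid X_{-i})=\Omega_{ii}.\tag{2.1}$$
3. *For all $\mathcal F$, all $j\notin \mathcal F$ and every binary $Y$ satisfying $H_0$, we have $\operatorname{tr}M^{\rm SAVE}_{\mathcal F\cup j}=\operatorname{tr}M^{\rm SAVE}_{\mathcal F}$.*

*SAVE may be replaced by DR in part 3. Moreover, any square integrable $X$ satisfying (2.1) has mean zero and covariance $\Sigma$.*

### 2.2. The trace of order $m$

Define the Hermite polynomials by $e^{vz-v^2/2}=\sum_a\mathrm{He}_a(z)v^a/a!$. For a multi-index $\alpha$, put $\mathrm{He}_\alpha(z)=\prod_i\mathrm{He}_{\alpha_i}(z_i)$. Let $Z_{\mathcal F}=\Sigma_{\mathcal F}^{-1/2}X_{\mathcal F}$, and let $V_{\mathcal F}$ have entries $\mathrm{He}_\alpha(Z_{\mathcal F})/\sqrt{\alpha!}$ for $1\le|\alpha|\le m$. Define
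$$M^{(m)}_{\mathcal F}=\sum_hp_h\,E(V_{\mathcal F}\mid Y\in J_h)\,E(V_{\mathcal F}\mid Y\in J_h)^T .$$
For $m=1$ this is the SIR kernel. For $m=2$ it uses the same inverse moments as SAVE and DR.

Under $N(0,\Sigma_{\mathcal F})$, the entries of $V_{\mathcal F}$ form an orthonormal basis of the centered polynomials of degree at most $m$. The trace does not depend on the choice of such a basis. Standardizing $X_{\mathcal F\cup j}$ as $(Z_{\mathcal F},\gamma_{j|\mathcal F})$ therefore gives
$$\Delta^{(m)}_{j|\mathcal F}:=\operatorname{tr}M^{(m)}_{\mathcal F\cup j}-\operatorname{tr}M^{(m)}_{\mathcal F}
=\sum_hp_h\sum_{\substack{a\ge1\\a+|\beta|\le m}}\frac{\big[E\{\mathrm{He}_a(\gamma_{j|\mathcal F})\mathrm{He}_\beta(Z_{\mathcal F})\mid Y\in J_h\}\big]^2}{a!\,\beta!}.\tag{2.2}$$
Let $\hat\Delta^{(m)}_{j|\mathcal F}$ be the plug-in estimator from $n$ i.i.d. observations. Throughout, $p$ is fixed.

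### 2.3. The critical order

For $S\subseteq\mathcal I$, take variables $t=(t_i)_{i\in S}$ and put $D_i=\sum_{l\in S}\Omega_{il}\,\partial/\partial t_l$. Let $\mathcal V_S$ be the set of formal power series $Q(t)$ such that
$$t_i^2\ \text{ divides }\ D_iQ\qquad\text{for every }i\in S.\tag{2.3}$$
This linear space is closed under products and under taking homogeneous parts.

For $j\in S$, let $e_j$ be the $j$th coordinate vector. The *critical order* is
$$r(j,S)=\min\{m\ge1:\ Q(e_j)\ne0\text{ for some homogeneous }Q\in\mathcal V_S\text{ of degree }m\}-1 .$$
In each degree, (2.3) is a finite linear system. Theorem 3.1 shows that $r(j,S)$ is finite.

**Theorem 2.1.** *Suppose $X$ satisfies (1.1), and let $r=r(j,\mathcal F^c)$.*

1. *For $1\le a\le r$, $E\{\mathrm{He}_a(\gamma_{j|\mathcal F})\mid X_{\mathcal F}\}=0$ almost surely.*
2. *Suppose $m\le r$, $E\|X\|^{2m}<\infty$ and $H_0$ holds. Then $\Delta^{(m)}_{j|\mathcal F}=0$, and $n\hat\Delta^{(m)}_{j|\mathcal F}$ converges in law to a weighted sum of independent $\chi^2_1$ variables.*

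*The moment condition in part 2 is automatic if the graph has no isolated vertex.*

## 3. The size of the critical order

Let $c_1,\dots,c_k$ be the sizes of those components of $S\setminus j$ that contain a neighbor of $j$. Put
$$\nu(j,S)=1+\sum_{i=1}^k(2^{c_i}-1).$$
For the lower bound we use the following faithfulness condition.

**(F)** For every connected $T\subseteq S$, all entries of $(\Omega_{TT})^{-1}$ are nonzero.

This condition holds if $\Omega$ has nonpositive off-diagonal entries, and it holds if $S$ is a forest. For any given graph it holds for Lebesgue almost every $\Omega$. These facts are checked in the Appendix.

**Theorem 3.1.** *Let $j\in S$, and let $C$ be the component of $S$ containing $j$.*

1. *For every $\Sigma$, we have $|C|+1\le r(j,S)\le2\nu(j,S)$.*
2. *Under (F), we have $\nu(j,S)+1\le r(j,S)\le 2\nu(j,S)$.*

If $j$ has no neighbor in $S$, then $r=2$. If $S$ and $S\setminus j$ are both connected and $|S|=d$, then $\nu=2^{d-1}$. Hence, for almost every $\Sigma$,
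$$2^{d-1}+1\le r(j,S)\le2^d .$$
The next result shows that the upper bound is attained for every value $\nu\ge4$.

**Proposition 3.1.** *If $S$ consists of two adjacent vertices, then $r(j,S)=3$. If $S$ is a star with center $j$ and $k\ge3$ leaves, then $r(j,S)=2k+2=2\nu(j,S)$.*

Agreement of many moments also brings the residual close to normal in distribution.

**Corollary 3.1.** *There is an absolute constant $c$ such that, under (1.1), almost surely*
$$\sup_z\big|P(\gamma_{j|\mathcal F}\le z\mid X_{\mathcal F})-\Phi(z)\big|\le c\,r(j,\mathcal F^c)^{-1/2}.$$

## 4. A lower bound for all tests

We now show that the critical order limits every test, and not only those built from (2.2). Fix $\Sigma$, $\mathcal F$ and $j$, and write $r=r(j,\mathcal F^c)$.

Let $\mathcal N$ be the set of laws of $(X,Y)$ that satisfy $H_0$ and have predictor law in $\mathcal C(\Sigma)$. Let $f_0$ be the $N(0,\Sigma)$ density. For $0<\epsilon<1$, let $\mathcal N_\epsilon\subset\mathcal N$ consist of the laws under which $Y$ is a function of $X_{\mathcal F}$ and $X$ has a density between $(1-\epsilon)f_0$ and $(1+\epsilon)f_0$. A test is a measurable function $\varphi_n\in[0,1]$ of $n$ i.i.d. copies of $(X,Y)$. It may depend on $\Sigma$.

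**Theorem 4.1.**

1. *Let $P$ have predictor law in $\mathcal C(\Sigma)$. Suppose that $E_P\{\mathrm{He}_a(\gamma_{j|\mathcal F})\mid X_{\mathcal F},Y\}$ is not almost surely zero for some $1\le a\le r$. Then for each $\alpha\in(0,1)$ there are tests with $\sup_{P_0\in\mathcal N}E_{P_0}\varphi_n\le\alpha$ for all $n$ and $E_P\varphi_n\to1$.*
2. *Let $\mathcal F\ne\varnothing$ and $0<\epsilon<1$. There is a law $P_1$ with $X\sim N(0,\Sigma)$, binary $Y$ and $\Delta^{(r+1)}_{j|\mathcal F}>0$ such that, for every $n$ and every test,*
$$E_{P_1}\varphi_n\le\sup_{P_0\in\mathcal N_\epsilon}E_{P_0}\varphi_n .$$
*Moreover, $\Delta^{(r+1)}_{j|\mathcal F}>0$ for some law in $\mathcal N_\epsilon$.*

The alternative $P_1$ does not depend on $n$. If the predictors were known to be normal, the trace test of order $r+1$ would detect it. It becomes undetectable when normality is relaxed to (1.1).

Part 2 also limits variable selection. Suppose a selector $\hat{\mathcal A}$ includes an inactive predictor with probability at most $\alpha$ whenever $X$ has a positive density and satisfies (1.1). Apply part 2 to $\varphi_n=I(\hat{\mathcal A}\not\subseteq\mathcal F)$. Under $P_1$, the selector then misses an active predictor with probability at least $1-\alpha$, however large $n$ is.

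## 5. Examples

Yu, Dong and Zhu simulate with $\Sigma_{il}=\rho^{|i-l|}$. For $\rho=0$ the critical order is always two. For $\rho\ne0$ the graph is a path, so (F) holds. Suppose the runs of unselected predictors immediately to the left and right of $j$ have lengths $a$ and $b$. Theorem 3.1 gives
$$2^a+2^b\le r\le2(2^a+2^b-1).$$

*Table 1. Bounds on the critical order for $p=10$ and $\rho\ne0$.*

| $\mathcal F$ | $j$ | Lower bound | Upper bound |
|---|---|---|---|
| $\varnothing$ | 1 | 513 | 1024 |
| $\varnothing$ | 5 | 48 | 94 |
| $\{1,2,9,10\}$ | 3 | 33 | 64 |
| $\{1,2,9,10\}$ | 5 | 12 | 22 |
| $\{4,6\}$ | 5 | 2 | 2 |

Their experiments with nonnormal predictors use independent uniform, exponential or geometric coordinates. After centering, these satisfy (1.1). No correlated version with the above correlation matrix, $\rho\ne0$ and $p\ge3$, can do so. Indeed, Theorems 2.1 and 3.1 would force zero skewness and normal kurtosis.

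By Proposition 2.1, every such correlated design admits a binary response and a true null hypothesis for which the SAVE trace difference is positive. The test statistic then diverges. The same is true for DR.

## 6. Discussion

The reach of trace tests under (1.1) depends on the predictors that have not been selected. Their correlations with the candidate turn two conditional moment restrictions into as many as exponentially many. For a nonempty working set, the order at which this stops is also the first order at which some alternatives become undetectable.

The results have three limitations. The dichotomy in Theorem 4.1 is exact, but our closed-form bounds on $r$ differ by a factor of up to two, and the exact value for long paths or generic $\Sigma$ remains open. The lower bound concerns level uniformly over the null class and uses rapidly oscillating null laws, so it does not exclude pointwise asymptotic validity or gains from smoothness assumptions. Finally, we assume that (1.1) holds exactly. We have not studied how many orders survive when it holds approximately.

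## 7. Appendix: Proofs

Given $S$, write $\Gamma=(\Omega_{SS})^{-1}$ and $q(t)=t^T\Gamma t/2$. We use three elementary facts.

- Every $Q\in\mathcal V_S$ satisfies $Q(ve_j)\equiv Q(0)$ modulo $v^{r(j,S)+1}$.
- If $C$ is the component of $j$ in $S$, then $r(j,S)=r(j,C)$. Indeed, $\mathcal V_C\subseteq\mathcal V_S$, and setting $t_{S\setminus C}=0$ maps $\mathcal V_S$ into $\mathcal V_C$.
- The series in $\mathcal V_{\{j\}}$ are those with no term of degree one or two. Hence $r(j,\{j\})=2$.

### 7.1. Proofs for Section 2

For $S=\mathcal F^c$, put
$$\mu(x_{\mathcal F})=-\Gamma\,\Omega_{S\mathcal F}\,x_{\mathcal F},\qquad R=X_S-\mu(X_{\mathcal F})=\Gamma W_S .$$
Then $R$ is the vector of linear residuals, and $\gamma_{j|\mathcal F}=R_j/\Gamma_{jj}^{1/2}$.

**Proof of Proposition 2.1.** Taking $\mathcal F=\mathcal I\setminus i$ shows that part 1 implies part 2.

Conversely, let $X$ be square integrable and satisfy (2.1). Then $E(R\mid X_{\mathcal F})=0$. For distinct $i,l\in S$, the variable $R_l$ is a function of $X_{-i}$, so $E(W_iR_l\mid X_{\mathcal F})=0$. Since $W_i=\sum_{l\in S}\Omega_{il}R_l$, it follows that
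$$E(W_iR_i\mid X_{\mathcal F})=E(W_i^2\mid X_{\mathcal F})/\Omega_{ii}=1.$$
Hence $E(RR^T\mid X_{\mathcal F})=\Gamma$. This proves (1.1), and the case $\mathcal F=\varnothing$ proves the last assertion of the proposition.

For part 3, write $\gamma=\gamma_{j|\mathcal F}$, $\gamma_h=E(\gamma\mid Y\in J_h)$ and $\zeta_h=E(\gamma^2\mid Y\in J_h)$. For a standardized vector $Z$ with SIR kernel $M$, the SAVE and DR traces are respectively
$$\sum_hp_h\|I-\operatorname{Var}(Z\mid Y\in J_h)\|^2,\qquad 2\sum_hp_h\|I-E(ZZ^T\mid Y\in J_h)\|^2+2\|M\|^2+2(\operatorname{tr}M)^2,$$
in the Frobenius norm. Compare $Z=Z_{\mathcal F}$ with $Z=(Z_{\mathcal F},\gamma)$. Under (1.1) and $H_0$, we have $\gamma_h=0$, $\zeta_h=1$ and $E(\gamma Z_{\mathcal F}\mid Y\in J_h)=0$. Both trace differences then vanish.

For any $X$, the new diagonal entries show that the two differences are at least
$$\sum_hp_h(1-\zeta_h+\gamma_h^2)^2\quad\text{and}\quad2\sum_hp_h(1-\zeta_h)^2+4\Big(\sum_hp_h\gamma_h^2\Big)^2 .$$
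Since $\sum_hp_h\zeta_h=1$, the vanishing of either forces $\gamma_h=0$ and $\zeta_h=1$. Take $\mathcal F=\mathcal I\setminus j$, and let $Y$ range over the indicators of events determined by $X_{-j}$. This gives (2.1). $\square$

The finiteness of moments in the next lemma is known (see Bryc, 1995). We include the proof because we need the bound to be uniform.

**Lemma 1.** *If $i$ is not isolated in the graph, then each absolute moment of $x_i$ is bounded uniformly over $\mathcal C(\Sigma)$.*

**Proof.** Standardize $x_i$ to $x$, and let $y$ be another standardized predictor whose correlation with $x$ is $\rho\ne0$. By (1.1),
$$E\{(y-\rho x)^2\mid x\}\le1,\qquad E\{(x-\rho y)^2\mid y\}\le1.$$
Put $b(v)=P(\max(|x|,|y|)>v)$ and $K=2/|\rho|$. Consider the event $\{|x|>Kv,\ |x|\ge|y|\}$. If $|y|\le v$ on this event, then $|x|>v$ and $|y-\rho x|>v$. Otherwise $|y|>v$ and $|x-\rho y|>(1-|\rho|)v$. The conditional Chebyshev inequality and symmetry give
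$$b(Kv)\le4(1-|\rho|)^{-2}v^{-2}b(v).$$
Iterating yields $b(v)\le c(k,\rho)v^{-2k}$ for every $k$. $\square$

**Lemma 2.** *A power series $L$ satisfies $Le^{-q}\in\mathcal V_S$ if and only if, for each $i\in S$, both $D_iL$ and $D_i^2L-\Omega_{ii}L$ vanish at $t_i=0$.*

**Proof.** Put $Q=Le^{-q}$. Since $D_it_i=\Omega_{ii}\ne0$, the series $D_iQ$ is divisible by $t_i^2$ exactly when $D_iQ$ and $D_i^2Q$ vanish at $t_i=0$. Since $D_iq=t_i$, their values there are $e^{-q}D_iL$ and $e^{-q}(D_i^2L-\Omega_{ii}L)$. $\square$

**Proof of Theorem 2.1.** Let $C$ be the component of $j$ in $\mathcal F^c$. If $C=\{j\}$, then $r=2$ and part 1 follows from (1.1).

Otherwise, $R_C=(\Omega_{CC})^{-1}W_C$ involves no isolated predictor, so it has all moments by Lemma 1. For bounded measurable $g$, define the formal series
$$L(t)=\sum_\alpha E\{g(X_{\mathcal F})R_C^\alpha\}\,t^\alpha/\alpha! .$$
Applying $D_i$ inserts the factor $W_i$ into each expectation. If $\alpha_i=0$, then $g(X_{\mathcal F})R_C^\alpha$ is a function of $X_{-i}$. By (2.1) and Lemma 2, $Le^{-q}\in\mathcal V_C$. Its restriction to the $j$th axis is
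$$(Le^{-q})(ve_j)=\sum_aE\{g(X_{\mathcal F})\mathrm{He}_a(\gamma_{j|\mathcal F})\}\,(\Gamma_{jj}^{1/2}v)^a/a! .$$
The terms with $1\le a\le r$ vanish by the definition of $r$. As $g$ is arbitrary, part 1 follows.

Under $H_0$, part 1 remains true after conditioning also on $Y$. Every term of (2.2) is then zero. The estimator $\hat\Delta^{(m)}_{j|\mathcal F}$ is the squared norm of a function of the sample means of $X^\alpha I(Y\in J_h)$, $|\alpha|\le m$. This function is smooth near the population means and vanishes at them. The central limit theorem and the delta method give part 2. The last assertion follows from Lemma 1. $\square$

### 7.2. Proofs for Section 3

We first check the sufficient conditions for (F). Let $T$ be connected, and let $\Omega_{TT}$ have nonpositive off-diagonal entries. For large $c$, write $\Omega_{TT}=c(I-A)$. The matrix $A$ is nonnegative and irreducible, with spectral radius below one. Hence $(\Omega_{TT})^{-1}=c^{-1}\sum_kA^k$ has positive entries. On a forest, changing the signs of predictors reduces to this case. For a general graph, each cofactor of $\Omega_{TT}$ is a polynomial in the free entries of $\Omega$. We have just seen that it is not identically zero, so it is nonzero almost everywhere.

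**Lemma 3.** *Let $Q\in\mathcal V_S$ be a polynomial, let $T\subset S$, and put $u=(\Gamma_{TT})^{-1}(\Gamma t)_T$. Then*
$$Q=\sum_\beta u^\beta Q_\beta(t_{S\setminus T}),\qquad Q_\beta\in\mathcal V_{S\setminus T}.$$
*Consequently, if $l\in S\setminus T$ and $t$ is supported on $T\cup l$, then*
$$Q(t)\equiv Q(u,0)\pmod{t_l^{\,r(l,S\setminus T)+1}}.\tag{7.1}$$

**Proof.** The vector $u$ equals $t_T$ plus a linear function of $t_{S\setminus T}$. Thus $(u,t_{S\setminus T})$ is a coordinate system, and the expansion exists. For $i\in S\setminus T$ we have $D_iu=0$, because $\Gamma\Omega_{SS}=I$. Hence $D_iQ=\sum_\beta u^\beta D_iQ_\beta$, and $t_i^2$ divides every $D_iQ_\beta$. Finally, $Q_\beta(t_le_l)\equiv Q_\beta(0)$ modulo the stated power of $t_l$. $\square$

**Lemma 4.** *If $j\ne l$ and $\Gamma_{jl}\ne0$, and if $r(l,S\setminus j)$ and $r(j,S\setminus l)$ are positive, then*
$$r(j,S)-1\ge\{r(l,S\setminus j)-1\}+\{r(j,S\setminus l)-1\}.$$

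**Proof.** Write $r_1=r(l,S\setminus j)$ and $r_2=r(j,S\setminus l)$. Put $b=\Gamma_{jl}/\Gamma_{jj}$ and $b'=\Gamma_{jl}/\Gamma_{ll}$, so that $0<bb'<1$. Let $Q\in\mathcal V_S$ be homogeneous of degree $m$, with $1\le m\le r_1+r_2-1$. On the plane spanned by $e_j$ and $e_l$, (7.1) gives
$$Q\equiv Q(e_j)(t_j+bt_l)^m\pmod{t_l^{r_1+1}},\qquad Q\equiv Q(e_l)(t_l+b't_j)^m\pmod{t_j^{r_2+1}}.\tag{7.2}$$
Let $a=\max(0,m-r_2)$. Then $a+1\le\min(m,r_1)$ and $m-a\le r_2$. Both congruences therefore determine the coefficients of $t_j^{m-a}t_l^a$ and $t_j^{m-a-1}t_l^{a+1}$. Comparing them gives
$$Q(e_j)b^a=Q(e_l)(b')^{m-a},\qquad Q(e_j)b^{a+1}=Q(e_l)(b')^{m-a-1}.$$
It follows that $Q(e_j)b^a(1-bb')=0$, so $Q(e_j)=0$. $\square$

The next lemma is used both for the upper bound on $r$ and in Section 4. The sets $T(\alpha)$ in its proof follow the decomposition in Hu, Lin and Wu (2021).

**Lemma 5.** *Let $|S|=d\ge1$, $\lambda\in\{0,1\}$ and $\theta_w(t)=\exp\{w^Tt-\lambda q(t)\}$. There is a polynomial $U(t,w)$, of degree at most $2^{d+1}-2$ in $t$, such that for every $w\in\mathbb R^S$,*
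$$U(0,w)=1,\qquad\theta_w\,U(\cdot,w)\in\mathcal V_S .$$

**Proof.** *Projections.* For $T\subseteq S$, let $\pi_Tt=t-\Omega_{ST}(\Omega_{TT})^{-1}t_T$. This is the $\Gamma$-orthogonal projection onto $\{t_T=0\}$. For a power series $A$, define
$$(\Pi_TA)(t)=\frac{\theta_w(\pi_Tt)}{\theta_w(t)}\,A(\pi_Tt).$$
By orthogonality, the ratio equals $\exp\{-w^T(t-\pi_Tt)+\lambda q(t-\pi_Tt)\}$, which depends on $t$ only through $t_T$. Let $\mathfrak m_T$ be the ideal generated by the $t_i$ with $i\in T$. The formulas above give three properties.

- (a) If $\beta_T\ne0$, then $\Pi_Tt^\beta=0$.
- (b) If $\beta_T=0$, then $\Pi_Tt^\beta\equiv t^\beta$ modulo $\mathfrak m_T$. Every monomial $t^\alpha$ in $\Pi_Tt^\beta$ has $|\alpha|\ge|\beta|$, and $\alpha_i\le\beta_i$ for $i\notin T$.
- (c) If $T\subseteq T'$, then $\Pi_T\Pi_{T'}=\Pi_{T'}$, and $\Pi_T$ maps each power of $\mathfrak m_{T'}$ into itself.

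*Construction.* Call $T$ *light* for $\alpha$ if $|\alpha_T|\le2^{|T|}$. The empty set is light. The union of two light sets is light, because $2^{|T|}+2^{|T'|}\le2^{|T\cup T'|}$ when neither contains the other. Let $T(\alpha)$ be the largest light set.

We define $U=\sum_\alpha u_\alpha t^\alpha$. Call $\alpha$ *initial* if $\alpha_{T(\alpha)}=0$. Set $u_0=1$, and set $u_\alpha=0$ for every other initial $\alpha$. For the remaining indices, set
$$u_\alpha=\text{the coefficient of }t^\alpha\text{ in }\Pi_{T(\alpha)}U.\tag{7.3}$$
By (a) and (b), the right side involves finitely many $u_\beta$, all with $\beta_{T(\alpha)}=0$. For each such $\beta$ we have $T(\beta)\supseteq T(\alpha)$, and equality makes $\beta$ initial. Thus (7.3) defines all coefficients by downward recursion on $|T(\alpha)|$. Each is a polynomial in $w$. By (a) and (b), identity (7.3) also holds for initial $\alpha$.

*Degree.* We claim that if $u_\alpha\ne0$ and $|T(\alpha)|=s$, then $s\ge1$ and $|\alpha|\le2^{d+1}-2^s$. For $s=d$ this follows from lightness.

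Let $s<d$ and $T=T(\alpha)$. Then $\alpha\ne0$, so $\alpha$ is not initial and $s\ge1$. Some $\beta$ with $\beta_T=0$ and $u_\beta\ne0$ contributes to (7.3). If $T(\beta)=T$, then $\beta$ would be a nonzero initial index, which is impossible. Hence $|T(\beta)|\ge s+1$. By (b) and downward induction,
$$|\alpha|\le2^s+|\beta|\le2^s+2^{d+1}-2^{s+1}=2^{d+1}-2^s .$$
This proves the claim and the degree bound.

*Constraints.* We show by downward induction on nonempty $T$ that
$$U-\Pi_TU\in\mathfrak m_T^{\,2^{|T|}+1}.\tag{7.4}$$
Let $T$ be light for $\alpha$, and put $T'=T(\alpha)$. We must show that $t^\alpha$ has coefficient zero in $U-\Pi_TU$. If $T'=T$, this is (7.3). Otherwise, $A=U-\Pi_{T'}U$ belongs to $\mathfrak m_{T'}^{\,2^{|T'|}+1}$ by induction. By (c), so does $A-\Pi_TA=U-\Pi_TU$. Since $T'$ is light for $\alpha$, the coefficient is zero.

Take $T=\{i\}$ in (7.4), and put $G=\theta_wU$. Then $t_i^3$ divides $G-G\circ\pi_{\{i\}}$. Also $D_i(G\circ\pi_{\{i\}})=0$, since $\pi_{\{i\}}$ annihilates the $i$th column of $\Omega_{SS}$. Hence $t_i^2$ divides $D_iG$. $\square$

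**Proof of Theorem 3.1.** We may assume that $S$ is connected. All assertions hold when $|S|=1$, so let $|S|\ge2$. Let $C_1,\dots,C_k$ be the components of $S\setminus j$, and write $\nu=\nu(j,S)$.

*Upper bound.* Write
$$u=(\Gamma t)_j/\Gamma_{jj}=t_j-\sum_iw_i^Tt_{C_i}.$$
Let $U_i$ be the polynomial of Lemma 5 for $C_i$, with $\lambda=0$ and $w=w_i$. Consider
$$G=e^{t_j}\prod_iU_i(t_{C_i})=e^{u}\prod_i\big\{e^{w_i^Tt_{C_i}}U_i(t_{C_i})\big\}.$$
For $l\in C_i$, the operator $D_l$ annihilates $u$ and the factors belonging to other components. The second expression then shows that $t_l^2$ divides $D_lG$.

Let $Q$ be the homogeneous part of $G$ of degree $2\nu+1$. It inherits these divisibility properties. The degree of $\prod_iU_i$ is at most $\sum_i(2^{c_i+1}-2)=2\nu-2$. The first expression therefore shows that $t_j^3$ divides $Q$, so $t_j^2$ divides $D_jQ$. Thus $Q\in\mathcal V_S$. Since $Q(e_j)=1/(2\nu+1)!$, we get $r(j,S)\le2\nu$.

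*Lower bound in part 1.* Use induction on $|S|$. Some $l\ne j$ has $\Gamma_{jl}\ne0$, since otherwise $j$ would be isolated in $S$. Each vertex has a path to $\{j,l\}$ that meets this pair only at its end. Hence the component of $l$ in $S\setminus j$ and the component of $j$ in $S\setminus l$ together cover $S$. Lemma 4 gives $r(j,S)-1\ge|S|$.

*Lower bound in part 2.* Use induction again. If $c_1=1$, let $l$ be the only vertex of $C_1$. Otherwise, root a spanning tree of $C_1$ at a neighbor of $j$, and let $l$ be a leaf other than the root. Then $C_1\setminus l$ is either empty, or connected and adjacent to both $j$ and $l$. In both cases,
$$\nu(l,S\setminus j)=2^{c_1-1},\qquad\nu(j,S\setminus l)=\nu-2^{c_1-1}.$$
By (F), $\Gamma_{jl}\ne0$. Lemma 4 gives $r(j,S)-1\ge\nu$. $\square$

**Proof of Proposition 3.1.** Let $S=\{j,l\}$. Theorem 3.1 gives $r\ge3$. Homogeneous quartics form a space of dimension five, on which (2.3) imposes four linear equations. Take a nonzero solution $Q$. The congruences (7.2) hold with $m=4$ and $r_1=r_2=2$. If $Q(e_j)=0$, the coefficient of $t_j^2t_l^2$ gives $Q(e_l)=0$. Then $t_j^3t_l^3$ divides $Q$, which is impossible. Hence $r=3$.

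Now let $S$ be a star with $k\ge3$ leaves, so that (F) holds. Let $Q\in\mathcal V_S$ be homogeneous of degree $m$, with $1\le m\le2k+2$. We must show that $Q(e_j)=0$.

Suppose $Q$ does not vanish on $\{t_j=0\}$. Choose a minimal set $T$ of leaves such that $Q$ has a nonzero restriction to $\mathbb R^T$. Put $f=|T|\ge1$ and $g=k-f+1$. For $l\in T$, the set $S\setminus(T\setminus l)$ is a star with $g$ leaves, in which $l$ has $\nu=2^g$. Apply (7.1) with $T\setminus l$, together with Theorem 3.1. By minimality of $T$, the restriction is divisible by $t_l^{2^g+2}$ for each $l\in T$. Hence
$$m\ge f(2^g+2)>2(f+g)=2k+2.$$
The strict inequality holds because $f\ge2$ or $g\ge3$. This contradiction shows that $t_j$ divides $Q$. Since $t_j^2$ divides $D_jQ$ and $D_jt_j\ne0$, in fact $t_j^3$ divides $Q$.

Finally, apply Lemma 3 with $T=\{j\}$. The leaves are mutually nonadjacent, so no monomial of a series in $\mathcal V_{S\setminus j}$ has an exponent equal to one or two. Thus $Q\equiv Q(e_j)u^m$ modulo the cubes of the leaf variables. It follows that $Q(e_j)u^m$ lies in the ideal generated by all $t_i^3$, $i\in S$. All coefficients of $u$ are nonzero by (F), and $m\le2|S|$. So $u^m$ contains a monomial with every exponent at most two, and $Q(e_j)=0$. $\square$

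**Proof of Corollary 3.1.** Put $k=\lfloor r/2\rfloor\ge1$ and $B=(2k/e)^{1/2}$. By Theorem 2.1, the conditional law has the first $2k$ standard normal moments, almost surely. By Taylor's theorem, its characteristic function differs from $e^{-v^2/2}$ by at most
$$2v^{2k}/(2^kk!)\le2(v/B)^{2k}.$$
Esseen's smoothing inequality bounds the Kolmogorov distance by an absolute constant times
$$\int_{-B}^B2(v/B)^{2k}\,\frac{dv}{|v|}+\frac1B=\frac2k+\frac1B .\qquad\square$$

### 7.3. Proofs for Section 4

Write $\gamma=\gamma_{j|\mathcal F}$ and $S=\mathcal F^c$.

**Proof of Theorem 4.1, part 1.** Let $g(X_{\mathcal F},Y)$ be the sign of $E_P\{\mathrm{He}_a(\gamma)\mid X_{\mathcal F},Y\}$, and put $V=g\,\mathrm{He}_a(\gamma)$. Then $E_PV>0$, while $V$ has mean zero throughout $\mathcal N$ by Theorem 2.1.

Suppose $a=1$ or $j$ is not isolated in the graph. In the latter case, $\gamma$ involves no isolated predictor and Lemma 1 applies. In both cases $EV^2\le B$, for a constant $B$ depending only on $\Sigma$ and $a$. Reject when the sample mean of $V$ exceeds $\{B/(n\alpha)\}^{1/2}$. Chebyshev's inequality gives the level, and the law of large numbers gives the power.

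In the remaining case, $j$ is isolated and $a=r=2$. Since $E_P\gamma^2=1$, the event $A=\{E_P(\gamma^2\mid X_{\mathcal F},Y)>1\}$ has positive probability. Redefine $V=I_A(\gamma^2-1)\ge-1$. Since $E_PV>0$, some $\eta\in(0,1)$ satisfies $E_P\log(1+\eta V)>0$. The product $\prod_{i\le n}(1+\eta V_i)$ has mean one throughout $\mathcal N$ and tends to infinity under $P$. Reject when it exceeds $1/\alpha$, and use Markov's inequality. $\square$

For part 2 we turn a polynomial in $\mathcal V_S$ into a compactly supported perturbation of a density.

**Lemma 6.** *There is a function $\psi(z,\mu)$ on $\mathbb R^S\times\mathbb R^S$ that is a polynomial in $\mu$ whose coefficients are smooth, compactly supported functions of $z$, with the following properties. Write $W_i=\{\Omega_{SS}(z-\mu)\}_i$. For all $\mu$ and all $i\in S$,*
$$\int W_i\,\psi\,dz_i=0,\qquad\int(W_i^2-\Omega_{ii})\,\psi\,dz_i=0.\tag{7.5}$$
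*Moreover, for a constant $\kappa\ne0$ not depending on $\mu$,*
$$\int\psi\,dz=0,\qquad\int\mathrm{He}_{r+1}\big\{(z_j-\mu_j)/\Gamma_{jj}^{1/2}\big\}\,\psi\,dz=\kappa.\tag{7.6}$$

**Proof.** Choose a homogeneous $Q\in\mathcal V_S$ of degree $r+1$ with $Q(e_j)\ne0$. Take $U$ from Lemma 5 with $\lambda=1$, and write $Q(t)U(t,w)=\sum_\alpha c_\alpha(w)t^\alpha$. This is a finite sum with polynomial coefficients. Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^S$. Define
$$\psi(z,\mu)=\sum_\alpha(-\partial_z)^\alpha\{c_\alpha(z-\mu)\chi(z)\},\qquad L(t)=\int e^{t^T(z-\mu)}\psi(z,\mu)\,dz .$$
Integration by parts gives
$$L(t)e^{-q(t)}=Q(t)\int\theta_{z-\mu}(t)\,U(t,z-\mu)\,\chi(z)\,dz .\tag{7.7}$$
Both sides are entire functions of $t$. The Taylor series of the right side lies in $\mathcal V_S$, because this space is closed under products and is defined by linear conditions in each degree.

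By Lemma 2, $D_iL$ and $D_i^2L-\Omega_{ii}L$ vanish at $t_i=0$. Up to a nonzero factor, these are the Laplace transforms in $z_{-i}$ of the two integrals in (7.5). Uniqueness of the Laplace transform gives (7.5).

The integral in (7.7) equals one at $t=0$. Hence $L(0)=0$ and
$$(Le^{-q})(ve_j)=Q(e_j)v^{r+1}+O(v^{r+2}).$$
The Hermite generating function gives (7.6), with $\kappa=(r+1)!\,Q(e_j)\,\Gamma_{jj}^{-(r+1)/2}$. $\square$

**Proof of Theorem 4.1, part 2.** *The alternative.* Define
$$b(x)=\eta\,I\big(x_{\mathcal F}\in[0,1)^{\mathcal F}\big)\,\psi\{x_S,\mu(x_{\mathcal F})\}/f_0(x).$$
The numerator is bounded and compactly supported, so we may fix $\eta>0$ such that $|b|\le\epsilon$. Let $P_1$ have density
$$\tfrac12f_0(x)\{1+y\,b(x)\},\qquad y\in\{-1,1\}.$$
Then $X\sim N(0,\Sigma)$. By (7.6), $E_{P_1}\{Y\,\mathrm{He}_{r+1}(\gamma)\}=\eta\kappa\ne0$. Thus $\Delta^{(r+1)}_{j|\mathcal F}>0$ by (2.2).

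*The null laws.* Let $k$ be the degree of $\psi$ in $\mu$, plus two. For $v\in[0,1)$ with binary digits $v_1,v_2,\dots$, define the Prouhet sign
$$\tau(v)=(-1)^{v_1+\dots+v_{k+1}},$$
and extend it with period one. It is orthogonal on $[0,1)$ to all polynomials of degree at most $k$. Indeed, the digits are independent under the uniform law, and each term in the expansion of $v^a$, $a\le k$, omits one of the first $k+1$ digits.

For an integer $K\ge1$, partition $\mathbb R^{\mathcal F}$ into the half-open grid cubes of side $1/K$. Given a sign $\sigma_c$ for each cube $c$, put
$$s_\sigma(x_{\mathcal F})=\sigma_c\prod_{i\in\mathcal F}\tau(Kx_i),\qquad x_{\mathcal F}\in c .$$
Under $P_\sigma$, let $X$ have density $f_\sigma=f_0(1+s_\sigma b)$, and let $Y=s_\sigma(X_{\mathcal F})$. By (7.6), $f_\sigma$ integrates to one.

To verify (2.1), we must show for each $i$ that
$$\int W_if_\sigma\,dx_i=\int(W_i^2-\Omega_{ii})f_\sigma\,dx_i=0.$$
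These equations are linear in the density and hold for $f_0$. It remains to consider the perturbation $f_0s_\sigma b$. For $i\in S$, the equations follow from (7.5). For $i\in\mathcal F$, fix the other coordinates. On each grid interval, both integrands equal $\tau(Kx_i)$ times a polynomial in $x_i$ of degree at most $k$. Both integrals therefore vanish. By Proposition 2.1, $f_\sigma\in\mathcal C(\Sigma)$, and so $P_\sigma\in\mathcal N_\epsilon$.

Under $f_0$, the residual $\gamma$ is standard normal and independent of $X_{\mathcal F}$. Since $s_\sigma^2=1$, (7.6) gives $E_{P_\sigma}\{Y\,\mathrm{He}_{r+1}(\gamma)\}=\eta\kappa$. Hence $\Delta^{(r+1)}_{j|\mathcal F}>0$ under $P_\sigma$ too.

*Indistinguishability.* The joint density of $P_\sigma$ can be written as
$$I\{y=s_\sigma(x_{\mathcal F})\}\,f_0(x)\{1+y\,b(x)\}.$$
Choose the signs $\sigma_c$ independently and uniformly. Let $A_K$ be the event that the $n$ observed values of $X_{\mathcal F}$ fall in distinct cubes. At any sample in $A_K$, the product of the $n$ indicators has average $2^{-n}$ over $\sigma$. The average density of $P_\sigma^{\,n}$ therefore equals that of $P_1^{\,n}$ on $A_K$.

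Let $B$ be the maximum of the $N(0,\Sigma_{\mathcal F})$ density. Then
$$E_{P_1}\varphi_n\le E_\sigma E_{P_\sigma}\varphi_n+P_1^{\,n}(A_K^c)\le\sup_{P_0\in\mathcal N_\epsilon}E_{P_0}\varphi_n+\binom n2BK^{-|\mathcal F|}.$$
The law $P_1$ does not depend on $K$, and $|\mathcal F|\ge1$. Letting $K\to\infty$ completes the proof. $\square$
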